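# Confounder Discovery and Adjustment over Unlinked Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal analysis needs data on confounders, and data repositories often contain the columns that an analyst is missing. Current confounder discovery systems bring these columns in through joins. However, tables collected by different parties seldom describe the same individuals. They share only a coarse key, such as a school or a county, so the joint distribution that adjustment requires is never observed.

We prove that this joint distribution is not needed. Suppose the data follow an additive noise model whose mechanisms are common to all keys and whose noise distributions vary between keys. Then the causal effect is determined by the analyst's table and per-key summaries of *single* repository columns. Our main theorem gives an explicit formula that allows nonlinear confounding and a polynomial response to treatment. It needs no causal diagram, tolerates mediators and colliders among the columns, and comes with an observable certificate against hidden confounding. Without mediators, the response may be any bounded continuous function. For linear models, we characterize exactly when per-key variances determine the effect. We also recover the confounders from four rows per key, in time linear in the number of columns and with logarithmically many keys.

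## 1 INTRODUCTION

An observational study asks how an outcome $O$ would respond to a change in a treatment $T$. An analyst might hold a table of students' tutoring hours and test scores, and ask what one more hour is worth. Family income affects both, and the table does not record it.

Liu, Xia, Alabi and Wu [1] propose to find such columns in a data repository. Their system, Suna, tests joinable columns for confounding using per-key sketches. Its guarantee assumes that the joined rows follow a linear causal model. This is plausible when the key identifies an individual. Income, however, is likely to come from a household survey that shares only the school district with the analyst's table. The join is then many-to-many, like the running example of [1], and pairs each student with other people's incomes. Adjusting for the joined column may remove none of the bias.

The obstacle appears fundamental. The back-door formula requires the joint law of the treatment, the outcome and all confounders. Tests that distinguish confounders from mediators also rely on joint observations. Unlinked tables supply neither.

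This paper shows that variation between keys can replace linkage between rows. The argument has two parts. First, under shared additive noise mechanisms, two keys that agree on the marginal of every upstream variable also agree on their joint law. Holding single-column summaries fixed therefore holds the confounding fixed. Second, a sufficiently high cumulant of the treatment can be varied without disturbing any feature of the mediators' noise that matters. We may therefore hold *every* column's summary fixed, without knowing its causal role.

Our contributions are the following.

- We give a formula for the treatment effect from unlinked tables, with an unknown diagram and nonlinear mechanisms (Theorem 5.1). Under an overlap condition, it is correct whenever certain regressions across keys fit exactly, whatever variables are hidden.
- We identify arbitrary bounded continuous response curves when there are no mediators (Theorem 5.2).
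- We prove a dichotomy for linear models. Either one regression on variances returns the effect, or the variances are compatible with every effect. The confounders are the unique minimal set of columns that suffices (Theorem 6.1).
- We give a scalable algorithm with a finite-sample guarantee, using four rows per key from each table (Theorem 6.2).

All proofs are in the appendices.

## 2 RELATED WORK

**Confounder Discovery.** Suna [1], HypDB [2] and MESA [3] select confounders from a single or joined table. Entner, Hoyer and Spirtes [4] test adjustment sets in linear non-Gaussian models with hidden variables. Higher cumulants identify further effects in those models [5, 6]. All of these methods assume jointly observed variables. Roy and Salimi [7] study the conditional independences that joins create.

**Data Combination.** When an outcome and a covariate are observed separately, the regression of one on the other can in general only be bounded [8]. Ecological regression [9] obtains a point estimate by assuming that group membership has no effect of its own. Schur et al. [10] estimate linear effects from unpaired data, using the environment as an instrument. Our key is not an instrument, since it may act directly on every variable, including the outcome.

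**Identification through Heterogeneity.** The closest idea is identification through heteroskedasticity, due to Rigobon [11] and extended by Lewbel [12]. It requires that the confounders' contribution to the covariance not move with the regime. Kivva et al. [13] show that identification from two environments can fail when the noise of both the treatment and the confounder changes. Related methods learn graphs from jointly observed variables [14, 15]. We allow the distributions of all recorded variables to change together, and show that unlinked marginals suffice to correct for this.

**Techniques.** The linear identity in Section 6 is Wright's path-tracing rule [16], which we read as a regression across keys. Our estimator combines sample splitting [10, 17], the Frank–Wolfe method [18], and restarts on shrinking $\ell_1$ balls [19].

## 3 BACKGROUND

**Data Model.** Every table carries a key $j$, and keys are drawn at random from a population. We write $\mathbb E_j$ for expectation over the individuals within key $j$. Statements that hold *almost surely* refer to the draw of the key.

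The analyst's table reveals the joint law of $(T,O)$ in each key. The repository reveals the law of each of its columns in each key, and nothing about dependence between tables. We call $T$, $O$ and the repository columns *recorded*. All other variables are *hidden*.

**Additive Noise Model.** An unknown finite DAG has a vertex set $\mathbf V$ containing $T$ and $O$. As in [20], each $X\in\mathbf V$ satisfies

$$X=f_X(\mathrm{Pa}(X))+\epsilon_X .$$

The mechanisms $f_X$ are measurable, grow at most polynomially, and are the same in every key. Within a key, the noises are independent and have all moments. Their laws depend on the key, and these laws may be arbitrarily related to one another.

We assume that $O$ is not an ancestor of $T$. Adding an idle edge if necessary, we treat $O$ as a child of $T$. We write $\mathrm{De}(T)$ for the strict descendants of $T$, and $\mathrm{ND}(T)$ for the remaining variables other than $T$. The repository may also contain columns outside $\mathbf V$, which need not follow any structural model.

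Let $O(t)$ be the potential outcome when the treatment is set to $t$. The target is

$$\mathsf{ATE}_j(t_0,t_1)=\mathbb E_j[O(t_1)-O(t_0)].$$

**Cumulants.** We write $\kappa_r(X)$ for the $r$-th cumulant of $X$ within a key. The first $r$ cumulants and the first $r$ moments are polynomial functions of each other, so both can be computed from per-key power sums. Independence gives

$$\kappa_r(X)=\kappa_r\big(f_X(\mathrm{Pa}(X))\big)+\kappa_r(\epsilon_X).\tag{1}$$

## 4 PROBLEM DEFINITION

**Problem Formulation.** A *sketch* is a per-key summary of one column. Let $\mathbf S_j$ consist of the sketches of all repository columns in key $j$, together with $\mathbb E_j[O]$.

**Problem 1 (Adjustment without Linkage).** *Given the distribution over keys of $\mathbf S_j$ and of the within-key law of $(T,O)$, determine $\mathsf{ATE}_j$.*

**Assumptions.** The main theorem uses three assumptions.

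*(A1) Polynomial response.* For $X\in\mathrm{De}(T)$, the mechanism $f_X$ is a polynomial in its arguments from $\{T\}\cup\mathrm{De}(T)$. Its coefficients may be arbitrary functions of the other arguments.

To measure the degree, give $T$ weight $w_T=1$ and non-descendants weight $0$. In topological order, give each descendant $X$ the weight $w_X$ equal to the weighted degree of $f_X$, or $1$ if that is larger. The analyst knows an integer $d\ge w_O$. For linear and partially linear models, $d=1$ suffices.

*(A2) Sketches.* One of the following holds.

- *Histogram sketches.* Each sketch is the law of its column. For every recorded $X\in\mathrm{ND}(T)$ and every key, the characteristic function of $f_X(\mathrm{Pa}(X))$ is nonzero on a dense set. This is automatic when $f_X$ is bounded.
- *Moment sketches.* All mechanisms are polynomials. Each sketch consists of the first $N\ge N_0$ moments of its column, where $N_0$ depends only on the DAG and the degrees (Appendix A).

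*(A3) Overlap.* Given $\mathbf S_j$ and the noise laws of the hidden variables, the vector
$$\boldsymbol\kappa_j=(\kappa_1(T),\dots,\kappa_{3d-1}(T))$$
has a density.

Overlap is the key-level analogue of positivity: the distribution of the treatment must have some variation of its own. If the hidden noise laws are the same in every key, it is a condition on observable quantities.

**Proposition 4.1.** *Suppose all repository columns belong to $\mathbf V$. Overlap holds in each of the following cases.*

1. *Moment sketches are used and, given the hidden noise laws, every finite set of cumulants of recorded noises has a joint density.*
2. *Histogram sketches are used, no repository column descends from $T$, and, given the noise laws of all variables except $T$ and $O$, the first $3d-1$ cumulants of $\epsilon_T$ and the mean of $\epsilon_O$ have a joint density.*

The first case places no restriction on the causal roles of the columns. Any polynomial model satisfies it after an arbitrarily small random perturbation of its noise laws (Appendix A).

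## 5 ADJUSTMENT WITHOUT LINKAGE

We first show how joins fail. We then state the main theorem, and finally remove the polynomial restriction for models without mediators.

### 5.1 Baseline

The natural approach is to join on the key and adjust. On such a join, a repository column is independent of $(T,O)$ given the key, whatever its causal role.

**Example 1.** *Let $Z=\epsilon_Z$, $T=Z+\epsilon_T$ and $O=\tau T+\beta Z+\epsilon_O$, with all noises centered in every key. On the join, $Z$ is uncorrelated with both $T$ and $O$. Adding it to the regression leaves the biased slope unchanged. Adding key indicators or per-key averages of $Z$ does not help either. Yet in every key,*

$$\mathrm{Cov}_j(T,O)=\tau\,\mathrm{Var}_j(T)+\beta\,\mathrm{Var}_j(Z).$$

*Each variance and covariance here comes from a single table. Two keys with different ratios $\mathrm{Var}_j(T)/\mathrm{Var}_j(Z)$ determine $\tau$.*

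Some variation between keys is necessary. If all keys had the same Gaussian noise, these tables would be equally consistent with $Z$ being irrelevant.

### 5.2 The Main Theorem

We say that the repository **explains** the query if, for $a=1,\dots,2d-1$,

$$\mathbb E_j[T^aO]=\Phi_a(\boldsymbol\kappa_j,\mathbf S_j)\quad\text{almost surely},$$

where $\Phi_a$ is a polynomial in $\boldsymbol\kappa$ whose coefficients are measurable functions of $\mathbf S$. This says that a regression across keys has no residual, and it involves only observable quantities.

**Theorem 5.1.** *Assume (A1)–(A3).*

1. *(Completeness.) Suppose every ancestor of $O$ is recorded or has the same noise law in all keys. Then the repository explains the query, and $\Phi_a$ can be chosen to use only $\mathbb E_j[O]$ and the sketches of ancestors of $O$ in its coefficients. With moment sketches, it is a polynomial in all its arguments.*
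2. *(Soundness.) Suppose the repository explains the query, with any set of hidden variables. For $u=1,\dots,d$, let $p_{j,u}$ be the polynomial of degree at most $d-u$ satisfying*
$$p_{j,u}(r)=\frac{\partial\Phi_{r-u}}{\partial\kappa_r}(\boldsymbol\kappa_j,\mathbf S_j),\qquad r=d+1,\dots,2d+1-u .$$
*Then, almost surely, for all $t_0,t_1$,*
$$\mathsf{ATE}_j(t_0,t_1)=\sum_{u=1}^{d}p_{j,u}(-1)\,(t_1^u-t_0^u).$$

To see why, raise $\kappa_r(T)$ while holding all sketches fixed. The upstream variables keep their joint law, or all of its relevant moments, so the change must come from $\epsilon_T$. The mediators' noises must compensate in order to keep their sketches fixed. For $r>d$, this compensation affects only cumulants of too high an order to enter $\mathbb E_j[T^aO]$.

The derivative therefore describes an intervention on $\epsilon_T$ alone. It is a polynomial in the cumulant order $r$, and all terms except the desired causal coefficient vanish at $r=-1$.

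**Example 2.** *For $d=1$, the effect per unit of treatment is $\partial\Phi_1/\partial\kappa_2$, as in Example 1. For $d=2$, the mean response is $\mathrm{const}+\theta_1t+\theta_2t^2$, where*

$$\theta_1=5\frac{\partial\Phi_2}{\partial\kappa_3}-4\frac{\partial\Phi_3}{\partial\kappa_4},\qquad\theta_2=\frac{\partial\Phi_1}{\partial\kappa_3}.$$

*These expressions are the same for every diagram. They remain valid when confounders stored in different tables interact with each other and with the treatment.*

### 5.3 Arbitrary Response Curves

Call a model *direct* if its mechanisms are bounded, $f_O$ is continuous in $T$, $\mathrm{De}(T)=\{O\}$, and its hidden noise laws are the same in every key.

A random law on $\mathbb R$ has *locally full support* if its support in the weak topology contains a positive density $q_0$ with the following property: for every bounded, compactly supported function $\Delta$ of integral zero, the support also contains $q_0+\delta\Delta$ for some $\delta>0$. Full support is a special case.

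**Theorem 5.2.** *Consider a direct model in which, given the repository histograms, the law of $\epsilon_T$ almost surely has locally full support. Then $\mathsf{ATE}_j$ is a function of those histograms. Every direct model that produces the same distribution of observations has almost surely the same function.*

Here no mechanism is restricted to a parametric family.

## 6 CONFOUNDER DISCOVERY FROM VARIANCES

In this section all mechanisms are linear, and $\tau$ is the total effect of $T$ on $O$. We use only per-key counts, sums and sums of squares, as stored in the variance semi-ring of [1], and the sum of $TO$ in the analyst's table.

### 6.1 What Variances Determine

Let $c_j=\mathrm{Cov}_j(T,O)$. Let $v_j\in\mathbb R^m$ list the within-key variances of all recorded columns, including $T$ and $O$. We replace (A1)–(A3) by one assumption.

*(L) No nonzero linear combination of the entries of $v_j$ is almost surely an affine function of the hidden noise variances.*

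For $Z\in\mathbf V$, consider all pairs of directed paths from $Z$ to $T$ and from $Z$ to $O$ that share only $Z$. Let $\gamma_Z$ be the sum, over these pairs, of the product of their edge coefficients. Then $\gamma_T=\tau$. For $Z\ne T$, these pairs are the open back-door paths whose fork is $Z$. We call such a $Z$ a *confounder* if $\gamma_Z\neq0$.

**Theorem 6.1.** *Assume (L).*

1. *If every confounder is recorded, then*
$$c_j=\tau\,v_{T,j}+\sum_{Z\text{ a confounder}}\gamma_Z\,v_{Z,j},$$
*and this is the only affine expression for $c_j$ in terms of $v_j$.*
2. *Whenever $c_j$ is almost surely affine in $v_j$, the coefficient of $v_{T,j}$ is $\tau$.*
3. *Suppose $c_j$ is not almost surely affine in $v_j$, and the covariance matrices of $(T,O)$ lie in a compact set of positive definite matrices. Then for every $\tau'\in\mathbb R$, some linear model satisfying (L) has effect $\tau'$ and the same joint distribution of recorded means, $v_j$ and $c_j$.*

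In case 1, mediators, colliders and irrelevant columns that are not confounders receive coefficient zero. Removing any one confounder destroys the exact fit. Under the compactness condition, the remaining variances then say nothing about $\tau$. The confounders are thus the unique minimal sufficient set of repository columns. Neither faithfulness nor non-Gaussian noise is required.

### 6.2 Algorithm

Suppose we have an even number $J$ of independent keys. Each table has four rows per key, and all rows are independent given the key. A variance estimated from so few rows is very noisy, so ordinary least squares would be inconsistent. We instead use one pair of rows as an instrument for the other.

From rows 1 and 2, form
$$\hat v_{X,j}=\tfrac12(X_1-X_2)^2,\qquad \hat c_j=\tfrac12(T_1-T_2)(O_1-O_2).$$
Form $\hat v'_j$ in the same way from rows 3 and 4. To remove the intercept, take differences between keys:

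$$x_i=\hat v_{2i-1}-\hat v_{2i},\qquad x_i'=\hat v'_{2i-1}-\hat v'_{2i},\qquad y_i=\hat c_{2i-1}-\hat c_{2i}.$$

The score of a coefficient vector $\theta\in\mathbb R^m$ is

$$\hat g(\theta)=\frac1J\sum_{i=1}^{J/2}x_i'\,(x_i^{\top}\theta-y_i).$$

It takes one scan of $O(Jm)$ operations to compute. Algorithm 1 repeatedly moves toward the column with the largest score. Its parameters are specified in Theorem 6.2, and $e_X$ is the coordinate vector of column $X$.

**Algorithm 1** Confounder Discovery from Unlinked Rows

```
1:  Input: score function ĝ; parameters k, L, ω, α
2:  ξ ← 2L·sqrt(log(4m²/α)/J);   n ← ⌈256k/ω⌉
3:  θ⁰ ← 0;   ρ ← L
4:  while True do
5:      θ ← θ⁰
6:      for t = 0, …, n−1 do
7:          X ← column with the largest |ĝ_X(θ)|        ▷ one scan
8:          z ← θ⁰ − ρ·sign(ĝ_X(θ))·e_X
9:          θ ← θ + 2(z − θ)/(t + 2)
10:     end for
11:     return θ if ρ < nξ
12:     θ⁰ ← θ, keeping its k entries of largest magnitude
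13:     ρ ← ρ/2
14: end while
```

### 6.3 Convergence Analysis

Let $\Gamma$ be the covariance matrix of $v_j$ across keys.

**Theorem 6.2.** *Suppose all recorded columns take values in $[0,1]$ and $\Gamma\succeq\omega I$ with $\omega>0$. Suppose $c_j$ is almost surely affine in $v_j$, with a slope vector $\gamma$ that has at most $k$ nonzero entries and $\|\gamma\|_1\le L$, where $k,L\ge1$. Then Algorithm 1 stops after $O((k/\omega)\log J)$ scans. With probability at least $1-\alpha$, its output satisfies*

$$\|\theta-\gamma\|_2\le\frac{100L}{\omega}\sqrt{\frac{k\log(4m^2/\alpha)}{J}} .$$

Under (L), the entry $\theta_T$ estimates $\tau$ to this accuracy. In case 1 of Theorem 6.1, thresholding recovers the confounders once the bound is below half the smallest $|\gamma_Z|$ among them. The number of keys needed grows only logarithmically with $m$, and the number of rows per key stays at four.

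## 7 CONCLUSIONS

A table can remove confounding from a study with which it shares no individuals. When mechanisms are stable and noise distributions vary, single-column sketches determine the effect, without a causal diagram and without first separating confounders from mediators. In linear models, the variances that a system such as Suna already stores also determine which columns are confounders.

**Discussion.** The results depend on additive noise and on mechanisms that do not change with the key. The certificate against hidden variables relies on overlap, which cannot be fully tested when hidden noise laws vary. With exact histograms, overlap can also fail because a descendant's law reveals the treatment's law; moment sketches avoid this by Proposition 4.1.

Our nonlinear results concern identification. We prove rates only for the linear case, and we report no experiments. It remains open whether Theorem 5.2 extends to unknown non-polynomial mediators.

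## REFERENCES

[1] J. Liu, S. Xia, D. Alabi, and E. Wu. Suna: Scalable Causal Confounder Discovery over Relational Data.

[2] B. Salimi, J. Gehrke, and D. Suciu. 2018. Bias in OLAP queries: Detection, explanation, and removal. *SIGMOD*.

[3] B. Youngmann, M. Cafarella, Y. Moskovitch, and B. Salimi. 2023. On explaining confounding bias. *ICDE*.

[4] D. Entner, P. Hoyer, and P. Spirtes. 2012. Statistical test for consistent estimation of causal effects in linear non-Gaussian models. *AISTATS*.

[5] D. Schkoda, E. Robeva, and M. Drton. 2024. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.

[6] D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton, and N. Kiyavash. 2025. Causal effect identification in lvLiNGAM from higher-order cumulants. *ICML*.

[7] S. Roy and B. Salimi. 2017. A framework for inferring causality from multi-relational observational data using conditional independence. arXiv:1708.02536.

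[8] P. Cross and C. Manski. 2002. Regressions, short and long. *Econometrica* 70.

[9] L. Goodman. 1953. Ecological regressions and behavior of individuals. *American Sociological Review* 18.

[10] F. Schur, N. Pfister, P. Ding, S. Mukherjee, and J. Peters. 2026. Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? arXiv:2601.15254.

[11] R. Rigobon. 2003. Identification through heteroskedasticity. *Review of Economics and Statistics* 85.

[12] A. Lewbel. 2012. Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics* 30.

[13] Y. Kivva, S. Akbari, S. Salehkaleybar, and N. Kiyavash. 2025. Causal effect identification in heterogeneous environments from higher-order moments. *UAI*.

[14] D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen. 2015. BackShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*.

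[15] J. Zou, W. Li, and W. Lin. 2026. Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

[16] S. Wright. 1934. The method of path coefficients. *Annals of Mathematical Statistics* 5.

[17] J. Angrist and A. Krueger. 1995. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13.

[18] M. Jaggi. 2013. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.

[19] A. Agarwal, S. Negahban, and M. Wainwright. 2012. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS*.

[20] P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. 2008. Nonlinear causal discovery with additive noise models. *NeurIPS*.

## A ON ADJUSTMENT FROM MARGINALS

Let the *context* $C_j$ consist of $\mathbf S_j$ and the hidden noise laws. In the next two lemmas we keep only $O$ and its ancestors, and use only their part of the context. Write $\mathbf N=\mathrm{ND}(T)$ and $W=f_T(\mathrm{Pa}(T))$. The set $\mathbf N$ contains the parents of each of its members, and $W$ is a function of $\mathbf N$.

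**Lemma A.1.** *With histogram sketches, $C_j$ determines the joint law of $\mathbf N$. With polynomial mechanisms, each joint moment of $\mathbf N$ is a polynomial in finitely many marginal moments of its recorded members and noise moments of its hidden members.*

*Proof.* Proceed in topological order, and suppose the joint law of the predecessors of $X$ is determined. Then so is the law of $f_X(\mathrm{Pa}(X))$.

If $X$ is hidden, its noise law is part of $C_j$. If $X$ is recorded, its characteristic function is the product of those of $f_X(\mathrm{Pa}(X))$ and $\epsilon_X$. Division determines the second factor on a dense set, and continuity determines it everywhere. Since $\epsilon_X$ is independent of the predecessors, the joint law extends uniquely to $X$. Each step is a measurable operation.

With polynomial mechanisms, each joint moment is a polynomial in finitely many noise cumulants. Equation (1) expresses a recorded noise cumulant as a marginal cumulant minus a polynomial in joint moments of earlier variables. Induction completes the proof. □

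**Lemma A.2.** *For $1\le a\le2d-1$ there is a polynomial $\Psi_a(\,\cdot\,;C_j)$, with coefficients determined by $C_j$, such that $\mathbb E_j[T^aO]=\Psi_a(\boldsymbol\kappa_j;C_j)$. Moreover, with $H_a(t)=t^aO(t)$,*

$$\frac{\partial\Psi_a}{\partial\kappa_r}(\boldsymbol\kappa_j;C_j)=\frac1{r!}\,\mathbb E_j\big[H_a^{(r)}(T)\big]\qquad\text{for }d<r\le3d-1.\tag{2}$$

*Proof.* Let $\mathbf D=\{T\}\cup\mathrm{De}(T)$, and give $\epsilon_Y$ the weight $w_Y$ for $Y\in\mathbf D$. By (A1) and induction, each $X\in\mathbf D$ is a polynomial in these noises of weighted degree at most $w_X$. Its coefficients are functions of $\mathbf N$. The noises are independent of each other and of $\mathbf N$.

The calculations below involve finitely many expectations $\mathbb E_j[g(\mathbf N)]$, for functions $g$ fixed by the mechanisms. By Lemma A.1, $C_j$ determines them. For moment sketches the functions $g$ are polynomials, and we take $N_0\ge d$ large enough to cover the moments required by that lemma.

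*Step 1: low cumulants.* For $Y\in\mathbf D$, call $\kappa_r(\epsilon_Y)$ *low* if $rw_Y\le w_O$. By independence, the expectation of a polynomial of weighted degree at most $w_O$ is a polynomial in low cumulants.

We claim that every low cumulant is a polynomial in $\kappa_1(T),\dots,\kappa_d(T)$ with coefficients determined by $C_j$. For $T$ this follows from

$$\kappa_r(\epsilon_T)=\kappa_r(T)-\kappa_r(W).\tag{3}$$

For a hidden descendant, the cumulant is itself determined by $C_j$.

For a recorded descendant $X$, use (1). The marginal cumulant $\kappa_r(X)$ is determined by $\mathbf S_j$, because $r\le d$, and $r=1$ when $X=O$. The term $\kappa_r(f_X)$ is a polynomial in $\mathbb E_j[f_X^i]$ for $i\le r$. Each $f_X^i$ has weighted degree at most $rw_X\le w_O$. This term therefore involves only low cumulants of earlier variables, and the claim follows by induction.

*Step 2: the polynomial.* Expand
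$$T^aO=\sum_{n=0}^{a+d}B_n\,\epsilon_T^n,$$
where the $B_n$ are independent of $\epsilon_T$. The factor $T^a=(W+\epsilon_T)^a$ contains no noise of a strict descendant. Hence each $B_n$ has weighted degree at most $w_O$ in those noises. By Step 1, $\mathbb E_j[B_n]$ is a polynomial in $\kappa_1(T),\dots,\kappa_d(T)$.

By (3), the moment $\mu_n=\mathbb E_j[\epsilon_T^n]$ is a polynomial in $\boldsymbol\kappa_j$, since $n\le 3d-1$. Define $\Psi_a=\sum_n\mathbb E_j[B_n]\,\mu_n$ using these polynomials.

*Step 3: the derivative.* For $r>d$, the variable $\kappa_r$ occurs only in the $\mu_n$. Differentiating the formal identity
$$\sum_n\mu_n\frac{z^n}{n!}=\exp\sum_r\kappa_r(\epsilon_T)\frac{z^r}{r!}$$
gives $\partial\mu_n/\partial\kappa_r=\binom nr\mu_{n-r}$. Therefore

$$\frac{\partial\Psi_a}{\partial\kappa_r}=\sum_{n\ge r}\binom nr\mathbb E_j[B_n\epsilon_T^{n-r}]=\frac1{r!}\,\mathbb E_j\Big[\frac{\partial^r}{\partial\epsilon_T^r}(T^aO)\Big].$$

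Finally, $T^aO=H_a(W+\epsilon_T)$, and the coefficients of $H_a$ do not involve $\epsilon_T$. This proves (2). □

**Proof of Theorem 5.1.** If the hidden ancestors have fixed noise laws, the coefficients of $\Psi_a$ depend only on $\mathbf S_j$, so we may take $\Phi_a=\Psi_a$. With moment sketches, every step of its construction is polynomial. This proves completeness.

For soundness, condition on $C_j$. The difference $\Phi_a(\,\cdot\,,\mathbf S_j)-\Psi_a(\,\cdot\,;C_j)$ is then a fixed polynomial that vanishes almost surely at $\boldsymbol\kappa_j$. By (A3), this vector has a density, so the polynomial is zero. Thus (2) also holds for $\Phi_a$.

Write $O(t)=\sum_{i=0}^dA_it^i$ with random coefficients $A_i$, and take $a=r-u$. For the values of $r$ in the theorem, $1\le a\le 2d-1$ and $d<r\le3d-1$. Equation (2) becomes

$$\frac{\partial\Phi_{r-u}}{\partial\kappa_r}=\sum_{\ell=0}^{d-u}\frac{(r+1)(r+2)\cdots(r+\ell)}{\ell!}\;\mathbb E_j\big[A_{u+\ell}T^\ell\big].$$

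The right side is a polynomial in $r$ of degree at most $d-u$. It agrees with $p_{j,u}$ at $d-u+1$ points, so it equals $p_{j,u}$. At $r=-1$, all terms with $\ell\ge1$ vanish. Hence $p_{j,u}(-1)=\mathbb E_j[A_u]$, which gives the formula. □

**Proof of Proposition 4.1.** In case 1, condition on the hidden noise laws. By (1), $\kappa_r(X)$ equals $\kappa_r(\epsilon_X)$ plus a polynomial in finitely many noise cumulants of earlier variables. In reverse topological order, choose for each recorded variable a maximum cumulant order that covers $(\boldsymbol\kappa_j,\mathbf S_j)$ and everything required by later variables.

On this finite family, the map from noise cumulants to marginal cumulants is triangular with unit diagonal. It therefore preserves the existence of a density. So $(\boldsymbol\kappa_j,\mathbf S_j)$ has a joint density, which implies (A3).

In case 2, condition on the noise laws of all variables except $T$ and $O$. This fixes the repository histograms and the hidden noise laws. The map from the stated noise parameters to $(\boldsymbol\kappa_j,\mathbb E_j[O])$ is again triangular with unit diagonal, so this vector has a density. It still has one given only the histograms and hidden noise laws, because a mixture of densities is a density. This implies (A3). □

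To obtain case 1 by perturbation, add to each recorded noise an independent variable taking the value $U_i$ with probability $2^{-i}$, for $i\ge1$. Draw the $U_i$ independently and uniformly from a small interval, afresh for each key and variable. Given $U_{n+1},U_{n+2},\dots$, the first $n$ moments of the added variable have a density, since their Jacobian in $U_1,\dots,U_n$ is a nonzero multiple of a Vandermonde determinant. The same holds for its cumulants, which add to those of the original noise.

## B ON ARBITRARY RESPONSE CURVES

**Proof of Theorem 5.2.** Mark the quantities of a second direct model by primes, and condition on the repository histograms. A bounded variable has an entire characteristic function, whose real zeros are isolated. Lemma A.1 therefore fixes the law of $\mathbf N$ in each model. It also fixes
$$M(t)=\mathbb E[f_O(t,\mathbf N)],$$
and $\mathsf{ATE}_j(t_0,t_1)=M(t_1)-M(t_0)$. We show that $M-M'$ is constant.

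Let $\pi$ and $\pi'$ be the laws of $W$ and $W'$, both supported in $[-R,R]$. For a finite signed measure $q$, define a signed measure $Aq$ by

$$\int h\,d(Aq)=\int\mathbb E\big[h(W+e)f_O(W+e,\mathbf N)\big]\,q(de)$$

for bounded continuous $h$. The integrand is bounded and continuous in $e$. Define $A'$ in the same way.

In a key where $\epsilon_T$ has law $q$, the treatment has law $\pi*q$, and
$$\mathbb E_j[h(T)O]=\int h\,d(Aq)+\mathbb E_j[\epsilon_O]\int h\,d(\pi*q).$$
The two models produce the same observations. So for almost every $q$ there are a probability law $q'$ and a number $c$ with

$$\pi*q=\pi'*q',\qquad Aq-A'q'=c\,(\pi*q).\tag{4}$$

The set of $q$ for which (4) is solvable is weakly closed. Indeed, taking $h=1$ bounds $|c|$ by $\sup|f_O|+\sup|f'_O|$. If $q_n\to q$, the laws $q_n'$ are tight because $\pi'$ has compact support. We can therefore pass to the limit along a subsequence. It follows that (4) is solvable throughout the support.

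Fix $K>0$. Let $\psi$ equal $1$ on $[-K-2R,K+2R]$, equal $-1$ on a disjoint interval of the same length, and vanish elsewhere. By local full support, (4) holds for $q_0$ and for $q_1=q_0+\delta\,\pi'*\psi$, for some $\delta>0$. Call the solutions $(q_0',c_0)$ and $(q_1',c_1)$.

Convolution with $\pi'$ is injective, so $q_1'=q_0'+\delta\,\pi*\psi$. Subtracting the two instances of (4) gives

$$\delta\big[A(\pi'*\psi)-A'(\pi*\psi)\big]=(c_1-c_0)\,\pi*q_0+c_1\delta\,\pi*\pi'*\psi .$$

Every measure here has compact support except $\pi*q_0$. Hence $c_1=c_0$.

Now test against a continuous $h$ supported in $[-K,K]$. Only $|e|\le K+R$ contributes on the left, and there $\pi*\psi=\pi'*\psi=1$. Also $\pi*\pi'*\psi=1$ on $[-K,K]$. Substituting $t=W+e$ and $t=W'+e$, we obtain
$$\int h(t)\big(M(t)-M'(t)\big)\,dt=c_1\int h(t)\,dt.$$
By continuity, $M-M'$ is constant on $[-K,K]$. Since $K$ is arbitrary, the theorem follows. □

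## C ON VARIANCE SKETCHES

**Proof of Theorem 6.1.** Let $s_Y$ be the within-key variance of $\epsilon_Y$.

*Part 1.* The covariance $c_j$ is a sum over variables $Y$ and pairs of directed paths from $Y$ to $T$ and to $O$. Each pair contributes $s_Y$ times the product of its edge coefficients.

Cut each pair at its last common vertex $Z$. The initial segments form an arbitrary pair of paths from $Y$ to $Z$, and summing over them and over $Y$ gives $\mathrm{Var}_j(Z)$. The final segments share only $Z$, and summing over them gives $\gamma_Z$. This is Wright's rule:

$$c_j=\tau\,\mathrm{Var}_j(T)+\sum_{Z\ne T}\gamma_Z\mathrm{Var}_j(Z).\tag{5}$$

Uniqueness follows from (L).

*Part 2.* Only strict ancestors of $T$ contribute to the sum in (5). Each $\mathrm{Var}_j(Z)$ equals $s_Z$ plus a linear combination of the noise variances of its strict ancestors. Solve these equations for the recorded noise variances in topological order. This rewrites the sum as a linear combination of hidden noise variances and variances of recorded strict ancestors of $T$.

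The coefficient of $v_{T,j}$ in (5) remains $\tau$. Subtract any affine expression for $c_j$ in terms of $v_j$. By (L), the coefficients of $v_j$ in the two expressions agree.

*Part 3.* In this case the entries of $(c_j,v_j)$ satisfy no nontrivial affine relation. Let $\Sigma_j$ be the covariance matrix of $(T,O)$. By compactness, there are $b_1,\dots,b_H\in\mathbb R^2$ such that all $\Sigma_j$ lie in a compact subset of the interior of the cone generated by the $b_hb_h^\top$.

Add two indices, with $b_T=(1,\tau')^\top$ and $b_O=(0,1)^\top$. Extend each key by an independent uniform vector $U\in[0,1]^{H+2}$, and put $\Lambda(U)=\sum_hU_hb_hb_h^\top$. For a small fixed $\delta>0$,

$$\Sigma_j-\delta\Lambda(U)=\sum_{h=1}^H\lambda_hb_hb_h^\top,$$

where the $\lambda_h\ge0$ are measurable functions of the left side. Set $\lambda_T=\lambda_O=0$ and $s_h=\lambda_h+\delta U_h$.

The new model has an edge $T\to O$ with coefficient $\tau'$ and $H$ hidden roots. Root $h$ has total effects $b_h$ on $(T,O)$. The noise variances are the $s_h$, so the covariance of $(T,O)$ is $\sum_hs_hb_hb_h^\top=\Sigma_j$. Choose the noise means to match the original means, and keep the repository columns as isolated variables with their original laws.

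It remains to check (L). Suppose that, almost surely,
$$a^\top v_j=a_0+\sum_{h=1}^Hy_hs_h,$$
and put $y_T=y_O=0$. Then $y^\top U$ is a function of the original key and $\Lambda(U)$. Given those, $U$ has a density on a translate of $\ker\Lambda$, so $y\perp\ker\Lambda$.

Thus $y_h=b_h^\top Qb_h$ for some symmetric matrix $Q$, and $\sum_hy_hs_h=\mathrm{tr}(Q\Sigma_j)$. Since $(c_j,v_j)$ satisfies no nontrivial affine relation, $Q_{12}=0$. Then $y_O=0$ gives $Q_{22}=0$, and $y_T=0$ gives $Q_{11}=0$. Hence $y=0$, and so $a=0$. □

## D ON FINITE SAMPLES

**Proof of Theorem 6.2.** Given the keys, $x_i'$ is independent of $(x_i,y_i)$, and all three are unbiased for the corresponding differences. Hence
$$\mathbb E[x_i'x_i^\top]=2\Gamma,\qquad\mathbb E[x_i'y_i]=2\Gamma\gamma.$$

Every entry of $x_i'x_i^\top/2$ and $x_i'y_i/2$ lies in $[-1/4,1/4]$. Let $\varepsilon=\sqrt{\log(4m^2/\alpha)/(4J)}$. By Hoeffding's inequality, the average of each entry deviates by more than $\varepsilon$ with probability at most $2e^{-4J\varepsilon^2}=\alpha/(2m^2)$. There are at most $2m^2$ entries. So, with probability at least $1-\alpha$,

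$$\|\hat g(\theta)-\Gamma(\theta-\gamma)\|_\infty\le\varepsilon(1+\|\theta\|_1)\le\xi\qquad\text{whenever }\|\theta\|_1\le3L.\tag{6}$$

Assume this event. We show by induction that every stage begins with $\|\theta^0-\gamma\|_1\le\rho\le L$. This holds at the start.

Within a stage, all iterates lie in the $\ell_1$ ball of radius $\rho$ about $\theta^0$, so (6) applies. Let $F(\theta)=\frac12(\theta-\gamma)^\top\Gamma(\theta-\gamma)$. The point $z$ minimizes $\langle\hat g(\theta),\cdot\rangle$ over this ball, which contains $\gamma$. Therefore

$$\langle\nabla F(\theta),z-\theta\rangle\le\langle\nabla F(\theta),\gamma-\theta\rangle+2\rho\xi\le-F(\theta)+2\rho\xi .$$

The entries of $\Gamma$ are at most $1/4$ in magnitude, so $(z-\theta)^\top\Gamma(z-\theta)\le\rho^2$. Let $E_t$ be the value of $F-2\rho\xi$ after $t$ steps, and let $h=2/(t+2)$. Then
$$E_{t+1}\le(1-h)E_t+h^2\rho^2/2.$$
Induction gives $E_t\le2\rho^2/(t+2)$ for $t\ge1$. At the end of the stage,

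$$\|\theta-\gamma\|_2^2\le\frac{2F(\theta)}\omega\le\frac{4\rho}{\omega}\Big(\xi+\frac\rho n\Big).\tag{7}$$

Suppose $\rho\ge n\xi$. Since $\gamma$ is $k$-sparse, keeping the $k$ largest entries at most doubles the $\ell_2$ error. The new error vector has at most $2k$ nonzero entries. The new center therefore satisfies

$$\|\theta^0-\gamma\|_1^2\le8k\|\theta-\gamma\|_2^2\le\frac{64k\rho^2}{\omega n}\le\frac{\rho^2}4,$$

which continues the induction.

Otherwise the algorithm stops, and (7) gives $\|\theta-\gamma\|_2^2\le8n\xi^2/\omega$. Substituting $n\le257k/\omega$ and the value of $\xi$ yields the stated bound. Finally, $L/(n\xi)\le\sqrt J$, so there are $O(\log J)$ stages of $n$ scans each. □
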